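# How Much Independence Does Privacy Need? Pointwise Maximal Leakage between Free-lunch Privacy and Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the pointwise maximal leakage (PML) of each entry of a database gives differential privacy when the prior ranges over product distributions. It gives free-lunch privacy, under which almost nothing can be learned, when the prior is arbitrary. We determine what lies in between by letting the prior range over the $k$-wise independent distributions on $n$ entries. For a fixed privacy parameter, the largest possible leakage capacity is $(k-1)\log\frac{n}{k-1}+O(k)$, and the optimal error of a counting query is of order $\sqrt{n/k}$. We also find the minimax rate for estimating a distribution with $d$ free parameters. Under pairwise independence no estimator is consistent. Otherwise, with $m=\lfloor (k-1)/2\rfloor$, the rate is $n^{-1/2}$ if $d<2m$, $n^{-1/2}(\log n)^{1/d}$ if $d=2m$, and $n^{-m/d}$ if $d>2m$. The lower bounds apply to all mechanisms, and the optimal errors are attained by explicit heavy-tailed noise.

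## 1. Introduction

An inferential privacy guarantee limits how much an adversary's belief about an individual can change when a statistic is released. Such a guarantee depends on what is assumed about the data. Saeidian et al. (2025a) made this dependence exact in two cases. If the PML of every entry is at most $\epsilon$ under all product priors, the mechanism is $\epsilon$-differentially private, and conversely. If the same bound holds under all priors, the mechanism satisfies the $\epsilon$-free-lunch privacy of Kifer and Machanavajjhala (2011), and conversely.

These two results leave a designer with a difficult choice. Mutual independence of all the entries permits accurate answers, but it is a strong assumption. Making no assumption forces every two databases to produce almost the same output.

The two classes of priors are the ends of one scale. Every prior is $1$-wise independent, and product priors are $n$-wise independent. It is therefore natural to ask how utility grows with the order of independence. Is pairwise independence already useful? Is some moderate order as good as full independence? To our knowledge, these questions have not been studied.

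### 1.1. Overview and Contributions

We call a mechanism *$\epsilon$-private at order $k$* if the PML of every entry is at most $\epsilon$ under every $k$-wise independent prior. Our results are as follows.

- We prove a quantitative no-free-lunch theorem. For fixed $\epsilon$, the largest leakage capacity at order $k$ is $(k-1)\log\frac n{k-1}+O(k)$, whatever the alphabet (Theorem 3.2).
- We show that this capacity is usable. For every family of $M$ well-separated hypotheses and moderately large $n$, order $\Theta(1+\log M/\log n)$ is necessary and sufficient to identify the true one (Theorem 3.3).
- We determine the optimal error of the counting query up to absolute constants, simultaneously in $n$, $k$ and $\epsilon\le1$ (Theorem 4.2).
- We determine the minimax rate for estimating $d$ parameters. The parametric rate is attainable exactly when $k\ge 2\lfloor d/2\rfloor+3$ (Theorem 4.3).

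## 2. Preliminaries

### 2.1. Notation and Terminology

A database $X=(D_1,\dots,D_n)$ has entries in a finite alphabet $\mathcal D$ with $|\mathcal D|\ge2$. For a mechanism $P_{Y|X}$, we write $f_y(x)=p_{Y|X=x}(y)$ for the density of the outcome $y$. Logarithms are natural, and $|\cdot|$ denotes the Euclidean norm of a vector.

We write $A\lesssim B$ if $A$ is at most a constant times $B$, and $A\asymp B$ if also $B\lesssim A$. Constants are absolute unless stated otherwise.

### 2.2. Pointwise Maximal Leakage and Leakage Capacity

Under a prior $P$ with full support, the PML of the $i$-th entry is
$$\ell(D_i\to y)=\log\max_{a\in\mathcal D}\frac{\mathbb E_P[f_y(X)\mid D_i=a]}{\mathbb E_Pf_y(X)}.$$
The leakage capacity of the mechanism is
$$C(P_{Y|X})=\sup_y\max_{x,x'}\log\frac{f_y(x)}{f_y(x')}.$$
Outcomes with $f_y\equiv0$ are ignored. The capacity is also the supremum of the PML of the whole database over all priors and outcomes (Issa et al., 2020). A mechanism is $\epsilon$-differentially private ($\epsilon$-DP) if $f_y(x)\le e^\epsilon f_y(x')$ whenever $x$ and $x'$ differ in one entry (Dwork et al., 2006).

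Let $\mathcal Q_k$ be the set of full-support distributions on $\mathcal D^n$ under which every $k$ entries are mutually independent.

**Definition 2.1** (Privacy at order $k$). Let $1\le k\le n$. A mechanism is *$\epsilon$-private at order $k$* if $\ell(D_i\to y)\le\epsilon$ for all $P\in\mathcal Q_k$, all $i$ and all $y$.

The requirement weakens as $k$ grows. Its two endpoints are known.

**Theorem 2.2** (Saeidian et al., 2025a, Thms. 4.2 and 4.5). *Privacy at order $n$ with parameter $\epsilon$ is equivalent to $\epsilon$-DP. Privacy at order $1$ with parameter $\epsilon$ is equivalent to $C(P_{Y|X})\le\epsilon$.*

### 2.3. Bounded Independence

Throughout, $\pi$ is a product distribution on $\mathcal D^n$, not necessarily of full support. A distribution $\mu$ *matches $\pi$ to order $r$* if the two have the same marginal on every set of at most $r$ entries. A function has *degree at most $r$* if it is a sum of functions of at most $r$ entries each. Such a function has the same mean under $\mu$ and $\pi$.

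In particular, let $S=\sum_i T(D_i)$ with $T:\mathcal D\to[0,1]$. Integrating Hoeffding's inequality gives
$$\mathbb E_\mu(S-\mathbb E_\mu S)^{2m}\le(mn)^m \tag{1}$$
whenever $\mu$ matches a product distribution to order $2m$.

We use three known facts. The first is linear programming duality (see Bazzi, 2009; Benjamini et al., 2012).

**Fact 2.3.** *For every $F:\mathcal D^n\to\mathbb R$, the maximum of $\mathbb E_\mu F$ over $\mu$ matching $\pi$ to order $r$ equals the minimum of $\mathbb E_\pi q$ over $q\ge F$ of degree at most $r$.*

**Fact 2.4** (O'Donnell, 2014, Thms. 9.22 and 10.22). *Under the uniform distribution on $\mathcal D^n$, every $q$ of degree at most $r$ satisfies $\|q\|_2\le c^r\|q\|_1$. The constant $c$ depends only on $|\mathcal D|$, and one can take $c=e$ when $|\mathcal D|=2$.*

**Fact 2.5** (Boppana et al., 2019). *There is an absolute constant $c_0>0$ with the following property. For all integers $L\ge3$, $a$, and $1\le r\le c_0n/L^2$, some distribution on $\{0,1\}^n$ matches the uniform distribution to order $r$ and is supported on $\{x:\sum_ix_i\equiv a \pmod L\}$.*

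## 3. A Quantitative No-free-lunch Theorem

This section determines how much information can pass through a mechanism that is private at order $k$. The proofs are in Appendix A.

### 3.1. What Does Privacy at Order $k$ Require?

We first split Definition 2.1 into differential privacy and a pseudorandomness condition. Bounded independence must fool the likelihood of every outcome with small *relative* error.

**Proposition 3.1.** *Let $2\le k\le n$, and consider the following conditions, imposed for all $y$ and all product distributions $\pi$.*

(a) *The mechanism is $\epsilon_1$-DP.*

(b) *$\mathbb E_\mu f_y\le e^{\epsilon_2}\mathbb E_\pi f_y$ whenever $\mu$ matches $\pi$ to order $k-1$.*

(c) *$\mathbb E_\pi f_y\le e^{\epsilon_3}\mathbb E_\mu f_y$ whenever $\mu$ matches $\pi$ to order $k$.*

*Together they imply $(\epsilon_1+\epsilon_2+\epsilon_3)$-privacy at order $k$. Conversely, $\epsilon$-privacy at order $k$ implies them with $(\epsilon_1,\epsilon_2,\epsilon_3)=(\epsilon,3\epsilon,3\epsilon)$.*

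For $\epsilon\le1$, we use this in two ways. First, a mechanism is $\epsilon$-private at order $k$ if it is $(\epsilon/3)$-DP and
$$|\mathbb E_\mu f_y-\mathbb E_\pi f_y|\le\tfrac\epsilon6\,\mathbb E_\pi f_y \tag{2}$$
whenever $\mu$ matches $\pi$ to order $k-1$.

Second, suppose that a mechanism is $\epsilon$-private at order $k$, and let $E_0,\dots,E_J$ partition its outcomes. Integrating (b) over $E_j$ and applying Fact 2.3 gives functions $q_j$ of degree at most $k-1$ with
$$q_j(x)\ge P_{Y|X=x}(E_j),\qquad Q:=\sum_jq_j-1\ge0,\qquad \mathbb E_\pi Q\le e^{3\epsilon}-1\le20\epsilon. \tag{3}$$

### 3.2. How Much Can Leak?

Let $C^*(n,k,\epsilon)$ be the supremum of the leakage capacity over mechanisms that are $\epsilon$-private at order $k$. By Theorem 2.2, it is $\epsilon$ at $k=1$ and $n\epsilon$ at $k=n$.

**Theorem 3.2** (Capacity at order $k$). *Let $2\le k\le n$, $r=k-1$ and $\epsilon>0$. For every alphabet,*
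$$\log\sum_{j=0}^r\binom nj(e^\epsilon-1)^j\;\le\;C^*(n,k,\epsilon)\;\le\;3\epsilon+r\log\frac{e(1+e^\epsilon)n}{r}.$$
*In particular, $C^*(n,k,\epsilon)=r\log(n/r)+O_\epsilon(r)$.*

The upper bound turns protection of single entries under some priors into protection of the whole database under all priors. Whatever the true prior is, no outcome lowers the min-entropy of any feature of $X$ by more than $C^*$. In the local/global dichotomy of Saeidian et al. (2025a), features with entropy well above $k\log n$ therefore keep almost all of that entropy.

The theorem also excludes the usual mechanism. Laplace noise of scale $b$ added to a count has capacity $n/b$. For fixed $k$ and $\epsilon$, it needs $b=\Omega(n/\log n)$, whereas Section 4 attains error $O(\sqrt n)$ as soon as $k\ge3$.

### 3.3. Can the Capacity Be Used?

A large capacity could be due to outcomes that almost never occur. The next result shows that a constant fraction of it can be spent on identifying a distribution, for any family of separated candidates.

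**Theorem 3.3** (Identifying a hypothesis). *For all $\epsilon,\gamma\in(0,1]$ there is a constant $K$ such that the following holds. Let $p_1,\dots,p_M$, with $M\ge2$, be distributions on any finite alphabet with pairwise total variation distance at least $\gamma$. Let $n\ge K(\log M)^4$. Let $k^*$ be the least order at which some $\epsilon$-private mechanism outputs $\theta$ with probability at least $2/3$ on $n$ i.i.d. entries from $p_\theta$, for every $\theta$. Then*
$$k^*\asymp1+\frac{\log M}{\log n}.$$

## 4. Counting and Estimation

We now turn to the accuracy of numerical answers. For $k\ge3$, put
$$m=\lfloor(k-1)/2\rfloor .$$
The proofs are in Appendix B.

### 4.1. The Counting Query

Let $\mathcal D=\{0,1\}$ and $S(x)=\sum_ix_i$. We begin with a direct consequence of Fact 2.5. It shows that the risk under bounded independence concerns typical outcomes and entries of maximal entropy.

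**Proposition 4.1.** *Suppose that $\mathbb P(|Y-S(x)|\le\alpha\mid X=x)\ge1-\delta$ for every $x$, where $0<\delta<1$. If $1\le k\le c_0(n-1)/(6\alpha+3)^2$, there is a prior in $\mathcal Q_k$ with uniform marginals under which $D_1$ can be recovered from $Y$ with probability at least $1-2\delta$.*

For fixed $\epsilon$ and $\delta$, the $\epsilon$-DP Laplace mechanism thus exposes an entry even when $k$ is a small constant fraction of $n$. Saeidian et al. (2024) showed that this kind of failure of differential privacy is possible when correlations are unrestricted.

Let $\alpha^*(n,k,\epsilon)$ be the infimum of the $\alpha$ for which some mechanism is $\epsilon$-private at order $k$ and satisfies $\mathbb P(|Y-S(x)|\le\alpha\mid X=x)\ge2/3$ for every $x$.

**Theorem 4.2** (Optimal error of a count). *For all $3\le k\le n$ and $0<\epsilon\le1$,*
$$\alpha^*(n,k,\epsilon)\asymp\min\Big\{n,\ \frac1\epsilon+\sqrt{\frac nk}\;\epsilon^{-1/(2m)}\Big\}.$$
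*The second term in the minimum is attained by $Y=S(x)+\sigma W$, where $\sigma$ is a suitable constant multiple of that term and $W$ has density*
$$\varphi(t)=\frac2\pi\cdot\frac{t-\sin t}{t^3}.$$

Suppose $\epsilon\ge1/n$. At $k=3$ the optimal error is of order $\sqrt{n/\epsilon}$. Once $k\ge\log(1/\epsilon)$, it is of order $1/\epsilon+\sqrt{n/k}$. In that range, the accuracy of differential privacy is recovered exactly when $k\gtrsim n\epsilon^2$.

### 4.2. How Many Parameters Can Be Learned?

For fixed $\epsilon$, order three makes the noise in one count comparable to its sampling error. Several counts need more independence.

Let $\mathcal D=\{0,1,\dots,d\}$, and identify a distribution on $\mathcal D$ with the vector $p\in\mathbb R^d$ of the probabilities of $1,\dots,d$. Let $\beta^*$ be the infimum of the $\beta$ for which some mechanism is $\epsilon$-private at order $k$ and, for every $p$, satisfies $\mathbb P(|Y-p|\le\beta)\ge2/3$ on $n$ i.i.d. entries from $p$.

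**Theorem 4.3** (Minimax rates). *Fix $d\ge1$ and $k\ge2$. Let $n\ge k$ and $1/n\le\epsilon\le1$. If $k=2$, then $\beta^*\asymp1$. If $k\ge3$, put $s=n^{-1/2}\epsilon^{-1/(2m)}$. Then*
$$\beta^*\asymp\frac1{n\epsilon}+\begin{cases}s,&d<2m,\\ s\,\big(\log(e/s)\big)^{1/d},&d=2m,\\ (\epsilon n^m)^{-1/d},&d>2m.\end{cases}$$
*The implied constants depend only on $d$ and $k$.*

For example, fix $\epsilon$ and take $k=3$. The rates for alphabets of size two, three and four are $n^{-1/2}$, $\sqrt{(\log n)/n}$ and $n^{-1/3}$. Passing to $k=4$ changes none of them. Passing to $k=5$ makes all three $n^{-1/2}$.

The three regimes come from one weighted packing inequality. If a private mechanism distinguishes distributions at small displacements $z_1,\dots,z_J$ from the uniform one, then
$$\sum_{j=1}^J\Big(1+\frac{|z_j|}s\Big)^{-2m}\lesssim1. \tag{4}$$
The weight in (4) is integrable on $\mathbb R^d$ exactly when $d<2m$. The optimal mechanism adds noise whose tail has this same shape.

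## 5. Other Related Works

**Privacy for classes of priors.** Parametrizing a guarantee by a class of priors is the idea behind Pufferfish privacy (Kifer and Machanavajjhala, 2014). Ghosh and Kleinberg (2016) bound the inferential leakage of DP mechanisms under affiliated or weakly dependent priors. Song et al. (2017) calibrate Laplace noise to a given class, which is far from optimal for $\mathcal Q_k$ by Theorem 3.2. Within the PML framework, Saeidian et al. (2025b) and Zhao et al. (2026) study subclasses of the product priors. Wu et al. (2026) study per-record leakage under an entropy constraint on the prior. Heavy-tailed noise has been used for pure DP since Nissim et al. (2007), and (4) is a relative of the packing bounds of Hardt and Talwar (2010). The mechanism in Theorem 3.3 is an analytic variant of the hypothesis selector of Bun et al. (2019).

**Bounded independence.** The largest atom of a $k$-wise independent distribution, which drives Theorem 3.2, was studied by Benjamini et al. (2012) and Peled et al. (2011). Bun and Steinke (2015) and Derksen et al. (2024) derive tail lower bounds from polynomial growth estimates. Our Lemma B.1 is an estimate of that type, valid for all degrees. Smoothing with a band-limited kernel before taking a Taylor expansion comes from Kane et al. (2010). Our use of it differs in that the error must be relative, even at very unlikely outcomes. Counting the sign changes of a symmetrized polynomial goes back to Minsky and Papert (1969).

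## 6. Conclusions

Utility grows gradually between free-lunch privacy and differential privacy. For fixed $k$ and $\epsilon$, each order of independence adds about $\log n$ to the capacity, and every two orders add two parameters that can be learned at the parametric rate. Answering a count as accurately as differential privacy allows takes an order linear in $n$.

There are two limitations. The constants in Theorem 4.3 depend on $d$ and $k$, so it does not cover growing dimension. Also, privacy at a fixed order $k\ge2$ does not compose. Two independent runs of a mechanism have twice its capacity. For the mechanism in the lower bound of Theorem 3.2, the upper bound then forces the privacy parameter of the pair to diverge with $n$. Statistics that are to be released together should therefore be privatized together, as in Theorem 4.3.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 3.1

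Write $f=f_y$, and assume (a)–(c). Let $P\in\mathcal Q_k$, and let $\pi$ be the product of its marginals. Let $\pi^a$ be $\pi$ with the $i$-th factor replaced by the point mass at $a$. Then $P$ matches $\pi$ to order $k$, and $P(\cdot\mid D_i=a)$ matches $\pi^a$ to order $k-1$. Hence
$$\mathbb E_P[f\mid D_i=a]\le e^{\epsilon_2}\mathbb E_{\pi^a}f\le e^{\epsilon_1+\epsilon_2}\mathbb E_\pi f\le e^{\epsilon_1+\epsilon_2+\epsilon_3}\mathbb E_Pf.$$

Conversely, assume $\epsilon$-privacy at order $k$. Condition (a) follows from Theorem 2.2, since $\mathcal Q_n\subseteq\mathcal Q_k$.

For (b) and (c), we may assume that $\mu$ and $\pi$ have full support. Indeed, resampling each entry uniformly and independently with a small probability preserves product structure and matching, and we can let that probability tend to zero. Let $\mu'$ and $\pi'$ be the marginals on entries $2,\dots,n$. Fix letters $a\ne b$. Let $\rho$ be the distribution on $\mathcal D$ that gives a small mass $\eta$ to each letter other than $b$.

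For (b), define $P$ by drawing $D_1\sim\rho$ and then drawing the remaining entries from

- $\mu'$, if $D_1=a$;
- $\pi'-\frac{\eta}{\rho(b)}(\mu'-\pi')$, if $D_1=b$;
- $\pi'$, otherwise.

For small $\eta$, these are full-support distributions, and each matches $\pi'$ to order $k-1$. The unconditional law of entries $2,\dots,n$ is exactly $\pi'$. Thus every $k$ entries are independent, whether or not they include $D_1$, and $P\in\mathcal Q_k$. Privacy gives $\mathbb E_{\mu'}f(a,\cdot)\le e^\epsilon\mathbb E_Pf$. Letting $\eta\to0$ and using (a) twice,
$$\mathbb E_\mu f\le e^\epsilon\mathbb E_{\mu'}f(a,\cdot)\le e^{2\epsilon}\mathbb E_{\pi'}f(b,\cdot)\le e^{3\epsilon}\mathbb E_\pi f.$$

For (c), draw the remaining entries from $\pi'$ if $D_1=a$ and from $\mu'$ otherwise. This prior matches $\rho\otimes\pi'$ to order $k$. The same chain of inequalities holds with $\mu$ and $\pi$ exchanged. ∎

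### A.2. Proof of Theorem 3.2

*Upper bound.* Fix $y$ and two databases $x^0,x^1$. For $z\in\{0,1\}^n$, let $h(z)=f_y(x_1^{z_1},\dots,x_n^{z_n})$. Entrywise maps preserve product structure and matching, so $h$ inherits (a) and (b) of Proposition 3.1.

Write $j(z)=\sum_iz_i$. Define
$$\Lambda(z)=(-1)^{r-j(z)}\binom{n-j(z)-1}{r-j(z)}\quad\text{if }j(z)\le r,$$
and $\Lambda(z)=0$ otherwise. Every $q$ of degree at most $r$ satisfies
$$q(\mathbf 1)=\sum_z\Lambda(z)q(z).$$
To see this, write $q(\mathbf1)$ as the sum of the monomial coefficients of $q$ and compute those by Möbius inversion. The resulting coefficient of $q(z)$ is $\sum_{i=0}^{r-j(z)}(-1)^i\binom{n-j(z)}i=\Lambda(z)$.

For $t>0$, let $\pi(z)=t^{j(z)}(1+t)^{-n}$ and $w=t^r(1+t)^{-2n}$. When $j(z)\le r$,
$$|\Lambda(z)|\le\binom n{r-j(z)}\le t^{j(z)-r}(1+t)^n.$$
Thus $w|\Lambda|\le\pi$. It follows that $\mu=\pi+w(\delta_{\mathbf1}-\Lambda)$ is a probability distribution matching $\pi$ to order $r$. Since $r<n$, we have $\mu(\mathbf1)\ge w$. By (b) and then (a),
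$$w\,h(\mathbf1)\le e^{3\epsilon}\mathbb E_\pi h\le e^{3\epsilon}\Big(\frac{1+te^\epsilon}{1+t}\Big)^nh(\mathbf0).$$
Therefore $h(\mathbf1)\le e^{3\epsilon}t^{-r}e^{nt(1+e^\epsilon)}h(\mathbf0)$. Taking $t=r/(n(1+e^\epsilon))$ gives the bound.

*Lower bound.* Let $S$ count the entries equal to a fixed letter, and put
$$u(v)=\sum_{j=0}^r\binom vj(e^\epsilon-1)^j.$$
Pascal's rule gives $u(v)\le u(v+1)\le e^\epsilon u(v)$. Output $1$ with probability $(1-e^{-\epsilon})u(S)/u(n)$, and output $0$ otherwise.

The probability of $0$ lies in $[e^{-\epsilon},1]$, so the mechanism is $\epsilon$-DP. Both likelihoods have degree at most $r$, so (b) and (c) hold with $\epsilon_2=\epsilon_3=0$. The mechanism is therefore $\epsilon$-private at order $k$. Its capacity is at least $\log(u(n)/u(0))=\log u(n)$. The last assertion of the theorem follows from $\binom nr\ge(n/r)^r$. ∎

### A.3. Proof of Theorem 3.3

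*Lower bound.* If a mechanism has capacity $C$, each of its output distributions is at most $e^C$ times the output distribution of one fixed database. Identification therefore requires $2M/3\le e^C$. Theorems 2.2 and 3.2 give $C\le3+(k-1)\log(11n)$, so $k^*\gtrsim\log M/\log n$. Also $k^*\ge1$.

*Upper bound.* Let $\mathcal A$ consist of the at most $M^2$ sets $\{a:p_i(a)>p_j(a)\}$. Let $\hat p\in\mathbb R^{\mathcal A}$ list their empirical frequencies. Put $\lambda=(2/\gamma)\log(20M^3)$ and
$$g_y(v)=\sum_{A\in\mathcal A}\cosh\big(\lambda(v_A-p_y(A))\big),\qquad w_y(v)=\frac{1/g_y(v)}{\sum_j1/g_j(v)}.$$
The mechanism outputs $y\in\{1,\dots,M\}$ with probability $0.9\,w_y(\hat p)+0.1/M$.

Suppose the entries are i.i.d. from $p_\theta$. For $K$ large, Hoeffding's inequality shows that all the frequencies are within $\gamma/4$ of their means with probability at least $0.9$. In that case $g_\theta(\hat p)\le M^2e^{\lambda\gamma/4}$, while $g_y(\hat p)\ge e^{3\lambda\gamma/4}/2$ for $y\ne\theta$. Hence $w_\theta(\hat p)\ge1/1.1$, and the success probability is at least $0.81/1.1>2/3$.

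The mechanism is $(2\lambda/n)$-DP, and $2\lambda/n\le\epsilon/3$ for $K$ large. It remains to verify (2).

Let $v$ be real, and let $z$ be complex with $\|z\|_\infty\le1/(10\lambda)$. Passing from $v$ to $v+z$ multiplies each exponential in $g_y$, and hence $g_y$ itself, by a number within $0.11$ of $1$. It therefore multiplies each $1/g_y$, and their sum, by numbers within $0.13$ of $1$. So $w_y(v+z)$ is analytic in this region and has modulus at most $2$.

Now let $z$ be any real vector and put $u=10\lambda\|z\|_\infty$. By Cauchy's estimate, the degree-$j$ term of the Taylor series of $w_y(v+z)$ is at most $2u^j$ in modulus. For an integer $m\ge1$, let $R(z)$ be the remainder after degree $2m-1$. If $u\le1/2$, then $|R(z)|\le4u^{2m}$. Otherwise $|R(z)|\le1+2\sum_{j<2m}u^j\le5(2u)^{2m}$. In both cases,
$$|R(z)|\le5(20\lambda)^{2m}\sum_{A}z_A^{2m}.$$

Let $\mu$ match $\pi$ to order $2m$, and take $v=\mathbb E_\pi\hat p$ and $z=\hat p-v$. The Taylor polynomial has the same mean under $\mu$ and $\pi$. Using (1) and $f_y\ge0.1/M$,
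$$|\mathbb E_\mu f_y-\mathbb E_\pi f_y|\le100M^3\Big(\frac{400\lambda^2m}n\Big)^m\mathbb E_\pi f_y.$$
Choose $m=\lceil5\log(600M^3/\epsilon)/\log n\rceil$. For $K$ large, $m\le6+15\log M/\log n$, and $400\lambda^2m=O_\gamma((\log M)^3)$ is at most $n^{4/5}$. Then (2) holds with $k=2m+1\le n$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 4.1

Let $g=\lfloor2\alpha\rfloor+1$, and let $D_1$ be uniform. Given $D_1$, use Fact 2.5 to draw the other entries from a $k$-wise uniform distribution such that $S\equiv gD_1\pmod{3g}$. The whole database is then $k$-wise uniform. The two residue classes are at distance $g>2\alpha$, so $Y$ determines $D_1$ whenever $|Y-S|\le\alpha$. Mixing in the uniform distribution with weight $\delta$ gives full support and costs at most $\delta$ in success probability. ∎

### B.2. Proof of Theorem 4.2: Upper Bound

A constant output has error at most $n$, so it suffices to analyze the stated noise.

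The function $\varphi$ is the inverse Fourier transform of $(1-|\omega|)_+^2$, so it integrates to one. It is entire, and $\varphi(t)\asymp(1+|t|)^{-2}$ for real $t$. Its formula also gives $|\varphi(z)|\lesssim e^{|\operatorname{Im}z|}(1+|z|)^{-2}$ for complex $z$. Hence there is an absolute constant $c_1$ such that
$$|\varphi(t+z)|\le c_1e^{|\operatorname{Im}z|}(1+|z|)^2\varphi(t)\qquad(t\in\mathbb R,\ z\in\mathbb C). \tag{5}$$

Take $\sigma=K\big(1/\epsilon+\sqrt{n/m}\,\epsilon^{-1/(2m)}\big)$ with $K$ a large absolute constant. Since $m\asymp k$, the error has the required order. By (5) and Cauchy's estimate, $|\varphi'|\lesssim\varphi$ on $\mathbb R$. The mechanism is thus $(\epsilon/3)$-DP for $K$ large.

Fix a real $t$ and put $H=c_1e^{2m}(1+2m)^2\varphi(t)$. Cauchy's estimate on a circle of radius $2m$ bounds the $j$-th Taylor coefficient of $\varphi$ at $t$ by $H(2m)^{-j}$. The remainder $R(z)$ of $\varphi(t+z)$ after degree $2m-1$ therefore satisfies
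$$|R(z)|\le3H(z/m)^{2m}\qquad\text{for all real }z.$$
For $|z|\le m$, this follows by summing the tail of the series. For $|z|>m$, the Taylor polynomial is at most $2H(z/m)^{2m}$ in modulus, and (5) gives $\varphi(t+z)\le H(z/m)^{2m}$.

Let $\mu$ match $\pi$ to order $k-1\ge2m$. Put $t=(y-\mathbb E_\pi S)/\sigma$ and $Z=(\mathbb E_\pi S-S)/\sigma$, so that $f_y=\varphi(t+Z)/\sigma$. The Taylor polynomial has the same mean under both distributions, and (1) yields
$$|\mathbb E_\mu\varphi(t+Z)-\mathbb E_\pi\varphi(t+Z)|\le6H\Big(\frac n{m\sigma^2}\Big)^m.$$
Next, (5) gives $\varphi(t+Z)\ge\varphi(t)/(c_1(1+|Z|)^2)$. Since $\mathbb E_\pi Z^2\le m$, Jensen's inequality gives $\mathbb E_\pi\varphi(t+Z)\ge\varphi(t)/(4c_1m)$. Thus, for an absolute constant $c_2$,
$$\frac{|\mathbb E_\mu f_y-\mathbb E_\pi f_y|}{\mathbb E_\pi f_y}\le\Big(\frac{c_2n}{m\sigma^2}\Big)^m\le\Big(\frac{c_2}{K^2}\Big)^m\epsilon.$$
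This proves (2) when $K^2\ge6c_2$. ∎

### B.3. Proof of Theorem 4.2: Lower Bound

The following growth estimate explains why the orders $2m+1$ and $2m+2$ behave alike.

**Lemma B.1.** *Let $2\le2m\le n$. Let $Q$ be a polynomial of degree at most $2m+1$ that is nonnegative on $\{0,\dots,n\}$, and let $S\sim\mathrm{Bin}(n,1/2)$. For every $v\in\{0,\dots,n\}$,*
$$Q(v)\le2e^{6m}\max\Big\{1,\frac{(2v-n)^2}{2mn}\Big\}^m\,\mathbb EQ(S).$$

*Proof.* The polynomial $\bar Q(v)=(Q(v)+Q(n-v))/2$ has degree at most $2m$ and the same mean as $Q$. On $\{0,\dots,n\}$ it satisfies $0\le Q\le2\bar Q$. Fact 2.4 gives $\|\bar Q\|_2\le e^{2m}\mathbb EQ$.

View $\bar Q$ as a symmetric function of $\xi\in\{\pm1\}^n$, where $\sum_i\xi_i=2v-n$. It is a combination of the elementary symmetric polynomials $e_0,\dots,e_{2m}$. These are orthogonal, with squared norms $\binom nj$. By Cauchy–Schwarz,
$$\bar Q(v)^2\le\|\bar Q\|_2^2\sum_{j=0}^{2m}e_j(\xi)^2\Big/\binom nj.$$
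Let $L=\max\{1,|2v-n|/\sqrt{2mn}\}$. On the circle $|z|=\sqrt{2m/n}/L$,
$$\Big|\sum_je_j(\xi)z^j\Big|=\prod_i|1+z\xi_i|\le\exp\big(n|z|^2/2+|z|\,|2v-n|\big)\le e^{3m}.$$
Hence $e_j(\xi)^2\le e^{6m}(nL^2/(2m))^j$. As $\binom nj\ge(n/(2m))^j$ for $j\le2m$, the sum is at most $(2m+1)e^{6m}L^{4m}\le e^{8m}L^{4m}$. The lemma follows. ∎

Consider a mechanism that is $\epsilon$-private at order $k$ and has error $\alpha$. Let $g=\lfloor2\alpha\rfloor+1$, and let $\pi$ be uniform on $\{0,1\}^n$.

*Step 1: $\alpha\gtrsim\min\{n,1/\epsilon\}$.* If $2g>n$, then $2\alpha\ge g-1\ge n/6$. Otherwise, take nested databases with counts $0$, $g$ and $2g$. The intervals of radius $\alpha$ around these counts are disjoint. Applying $\epsilon$-DP at the middle database gives $1\ge\frac23(1+2e^{-\epsilon g})$. So $g\ge(\log4)/\epsilon$ and $2\alpha\ge(\log4-1)/\epsilon$.

In both cases $\alpha\gtrsim1$, and hence $g\lesssim\alpha$.

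*Step 2: $g^2\gtrsim n/k$.* Let $L=31g$. For $0\le j\le30$, let $E_j$ be the set of reals within $\alpha$ of $jg+L\mathbb Z$. These sets are disjoint. Suppose that $k-1\le c_0n/L^2$. Then Fact 2.5 gives a distribution matching $\pi$ to order $k-1$ under which $Y\in E_j$ with probability at least $2/3$. Proposition 3.1(b) gives $\mathbb P_\pi(Y\in E_j)\ge\frac23e^{-3}>\frac1{31}$ for every $j$, which is impossible.

*Step 3: the dependence on $\epsilon$.* Put $\sigma_0=\sqrt{n/k}\,\epsilon^{-1/(2m)}$. In view of Step 1, it suffices to prove $\alpha\gtrsim\min\{n,\sigma_0\}$.

If $kg>n$, then $\alpha\gtrsim n/k$. Together with Step 1 this is enough, because $\sigma_0\le\sqrt{n/(k\epsilon)}\le\max\{n/k,1/\epsilon\}$.

If $kg\le n$, let $v_j=\lfloor(n-kg)/2\rfloor+jg$ for $0\le j\le k$. These counts lie in $[0,n]$ and satisfy $|2v_j-n|\le2kg$. Now let $E_1$ be the union of the intervals $[v_j-\alpha,v_j+\alpha]$ over odd $j$, and let $E_0$ be its complement.

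Take $q_0,q_1,Q$ from (3) and average them over permutations of the entries. They become polynomials in $S$ of degree at most $k-1$, with $Q\ge0$ on $\{0,\dots,n\}$ and $\mathbb E_\pi Q\le20\epsilon$. Accuracy gives $q_1(v_j)\ge2/3$ for odd $j$. For even $j$ it gives $q_0(v_j)\ge2/3$, that is, $q_1(v_j)\le1/3+Q(v_j)$.

If $Q(v_j)<1/6$ for all $j$, then $q_1-1/2$ changes sign $k$ times, which its degree forbids. So some $j$ satisfies
$$\frac16\le Q(v_j)\le40\epsilon\,e^{6m}\max\Big\{1,\frac{8kg^2}n\Big\}^m,$$
where we used Lemma B.1 and $k\le4m$. By Step 2, the maximum is $\lesssim kg^2/n$. Taking $m$-th roots gives $g^2\gtrsim(n/k)\epsilon^{-1/m}=\sigma_0^2$. ∎

### B.4. Proof of Theorem 4.3: Lower Bound

In this subsection and the next, constants may depend on $d$ and $k$. Here $p_0$ is the uniform distribution on $\mathcal D$, and $\pi=p_0^{\otimes n}$.

*The case $k=2$.* Identify $\mathcal D$ with $\mathbb Z_{d+1}$. For any $x$, the uniform distribution on the shifts $x+(a,\dots,a)$ matches $\pi$ to order one. Proposition 3.1(b) gives $f_y(x)\le(d+1)e^3\mathbb E_\pi f_y$. So at most $\frac32(d+1)e^3$ distributions can have disjoint success sets, which forces $\beta^*\gtrsim1$. A constant output gives $\beta^*\lesssim1$.

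From now on $k\ge3$. We have $s\le1$ and $\epsilon n^m=s^{-2m}$. Define
$$V=\int_{z\in\mathbb R^d,\ |z|\le1}(1+|z|/s)^{-2m}\,dz.$$
In polar coordinates, $V$ is of order $s^d$, $s^d\log(e/s)$ or $s^{2m}$ according as $d<2m$, $d=2m$ or $d>2m$. The claim to be proved is thus
$$\beta^*\asymp\frac1{n\epsilon}+V^{1/d}.$$
Consider a private mechanism with error $\beta>0$.

*The term $1/(n\epsilon)$.* Compare $p=0$ with $p'=(\theta,0,\dots,0)$, where $\theta=1/(4n\epsilon)$. By $\epsilon$-DP, the probability of any set of outcomes under $p'$ is at most $(1+\theta(e^\epsilon-1))^n\le e^{1/2}<2$ times its probability under $p$. If $\beta<\theta/2$, the ball of radius $\beta$ around $p'$ has probability at least $2/3$ under $p'$ and at most $1/3$ under $p$. This is a contradiction, so $\beta\ge\theta/2$.

*Proof of (4).* Choose $c\in(0,1]$, depending only on $d$, so that $p_0+z$ is a distribution whenever $|z|\le c$. Let $z_1,\dots,z_J$ lie in this ball, with pairwise distances greater than $2\beta$. Let $E_j$ be the closed ball of radius $\beta$ around $p_0+z_j$, and let $E_0$ contain the remaining outcomes. With $q_j$ and $Q$ from (3), define
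$$G_j(z)=\mathbb E_{(p_0+z)^{\otimes n}}\,q_j,\qquad G(z)=\mathbb E_{(p_0+z)^{\otimes n}}\,Q=\sum_{j=0}^JG_j(z)-1.$$
These are polynomials in $z$ of degree at most $2m+1$, and they are nonnegative for $|z|\le c$. Accuracy gives $G_j(z_j)\ge2/3$ for $j\ge1$.

For a polynomial $F$ of degree at most $2m+1$, let $[F]_i$ be the sum of the absolute values of its coefficients of degree $i$. By scaling and the equivalence of norms in finite dimension, for every $t>0$,
$$\sum_i[F]_i\,t^i\;\asymp\;\sup_{|z|\le t}|F(z)|\;\asymp\;t^{-d}\int_{|z|\le t}|F(z)|\,dz. \tag{6}$$

For $|z|\le c/\sqrt n$, the density of $(p_0+z)^{\otimes n}$ with respect to $\pi$ has squared $L^2(\pi)$ norm $(1+O(|z|^2))^n\lesssim1$. Cauchy–Schwarz and Fact 2.4 give $G(z)\lesssim\|Q\|_2\lesssim\mathbb E_\pi Q\lesssim\epsilon$ there. By (6), $[G]_i\lesssim\epsilon n^{i/2}$.

Nonnegativity lets us discard the odd terms. For $|z|\le c$,
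$$G(z)\le G(z)+G(-z)\lesssim\epsilon(1+n|z|^2)^m\lesssim1+(|z|/s)^{2m}.$$
Integrate $\sum_jG_j=1+G$ over $|z|\le t$, where $t\le c$. Each $G_j$ is nonnegative, so (6) gives
$$\sum_j\sum_i[G_j]_i\,t^i\lesssim1+(t/s)^{2m}.$$
The choices $t=cs$ and $t=c$ yield
$$\sum_j\sum_{i\le2m}[G_j]_i\,s^i\lesssim1,\qquad\sum_j[G_j]_{2m+1}\,s^{2m}\lesssim1. \tag{7}$$
On the other hand, $|z_j|\le1$, so for $j\ge1$,
$$\frac23\le G_j(z_j)\le\Big(1+\frac{|z_j|}s\Big)^{2m}\Big(\sum_{i\le2m}[G_j]_i\,s^i+[G_j]_{2m+1}\,s^{2m}\Big).$$
Dividing by the first factor, summing over $j$ and applying (7) proves (4).

*The term $V^{1/d}$.* Let the $z_j$ be the points of $3\beta\mathbb Z^d$ in the ball $|z|\le c$. Assign each point of the ball to a grid point by rounding every coordinate toward zero. This does not increase the norm, and each grid point receives volume at most $(6\beta)^d$. By (4),
$$c^dV\le\int_{|z|\le c}(1+|z|/s)^{-2m}dz\le(6\beta)^d\sum_j(1+|z_j|/s)^{-2m}\lesssim\beta^d.$$
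Hence $\beta\gtrsim V^{1/d}$. ∎

### B.5. Proof of Theorem 4.3: Upper Bound

We choose a large constant $K_1$, and then a constant $K_2$ that is large in terms of $K_1$. The implied constants below do not depend on either. Put
$$\tau=K_2\Big(\frac1{n\epsilon}+V^{1/d}\Big),\qquad w=K_1(s/\tau)^{2m}.$$
Since $V\gtrsim s^d$, we can ensure that $\tau\ge s\ge n^{-1/2}$ and $w\le1$. If $\tau>1$, a constant output has error $O(\tau)$, so assume $\tau\le1$.

Let $\hat p\in\mathbb R^d$ be the empirical distribution. Release $Y=\hat p+W$, where $W$ has density proportional to $\psi=\psi_1+\psi_2$ with
$$\psi_1(t)=\Big(1+\frac{|t|^2}{\tau^2}\Big)^{-m-d},\qquad\psi_2(t)=w\Big(1+\frac{|t|^2}{\tau^2}\Big)^{-m}(1+|t|^2)^{-d}.$$

*Accuracy.* We have $\int\psi_1\asymp\tau^d\ge K_2^dV$. Since $\tau\ge s$,
$$\int\psi_2\le K_1\int(1+|t|^2/s^2)^{-m}(1+|t|^2)^{-d}dt\lesssim K_1(V+s^{2m})\lesssim K_1V.$$
For $K_2$ large, $\psi_2$ therefore carries at most $1/12$ of the mass. As $\psi_1$ is a fixed integrable function rescaled by $\tau$, we get $|W|\lesssim\tau$ with probability at least $5/6$. By Chebyshev's inequality, $|\hat p-p|\le\sqrt{6/n}\lesssim\tau$ with probability at least $5/6$. The error is thus $O(\tau)$ with probability at least $2/3$.

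*Privacy.* Every partial derivative of $(1+|t|^2)^{-a}$ is bounded by a constant times the function itself. Since $\tau\le1$, every partial derivative of $\psi$ of order $j\le2m$ is $\lesssim\tau^{-j}\psi$ in modulus. In particular, $\log\psi$ is $O(1/\tau)$-Lipschitz. Changing one entry moves $\hat p$ by at most $2/n$, so the mechanism is $(\epsilon/3)$-DP for $K_2$ large.

Define $\omega(t)=(1+|t|/\tau)^{-2m}(1+|t|)^{-2d}$. Then
$$w\,\omega\lesssim\psi\lesssim\omega,\qquad\omega(t+z)\lesssim(1+|z|/\tau)^{2m}\omega(t)\quad\text{for }|z|\le2.$$
Consequently, the remainder $R(z)$ of $\psi(t+z)$ after degree $2m-1$ satisfies
$$|R(z)|\lesssim(|z|/\tau)^{2m}\omega(t)\qquad\text{for }|z|\le2.$$
For $|z|\le\tau$, this is Lagrange's form of the remainder. For $\tau<|z|\le2$, the bound holds separately for $\psi(t+z)$ and for each Taylor term.

Let $\pi$ now be any product distribution, and let $\mu$ match it to order $k-1\ge2m$. Put $t=y-\mathbb E_\pi\hat p$ and $Z=\mathbb E_\pi\hat p-\hat p$. Then $f_y$ is proportional to $\psi(t+Z)$, and $|Z|\le2$. By (1), $\mathbb E|Z|^{2m}\lesssim n^{-m}=\epsilon s^{2m}$ under both distributions. The Taylor polynomial has the same mean under both, so
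$$|\mathbb E_\mu\psi(t+Z)-\mathbb E_\pi\psi(t+Z)|\lesssim\epsilon(s/\tau)^{2m}\omega(t)=\frac\epsilon{K_1}w\,\omega(t)\lesssim\frac\epsilon{K_1}\psi(t).$$
Finally, $\mathbb E_\pi|Z|^2\le1/n\le\tau^2$, so $|Z|\le2\tau$ with probability at least $3/4$ under $\pi$. The Lipschitz bound on $\log\psi$ then gives $\mathbb E_\pi\psi(t+Z)\gtrsim\psi(t)$. For $K_1$ large, (2) follows, and the mechanism is $\epsilon$-private at order $k$. ∎
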